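# Conditional Information on Subspaces and an Optimal Converse to Fano's Inequality in Side-Channel Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fano's inequality gives a number of side-channel traces that is necessary to recover an $n$-bit key. We show that, once conditioned on the best linear function of the key, it also gives a sufficient number, up to a factor $O(\log n)$ which is optimal. This holds for a uniform key XORed with independent uniform known plaintexts, for any known memoryless leakage, and for a computationally unbounded attacker. More precisely, the conditional informations of one trace define numbers $\eta_1\le\dots\le\eta_n$, and the key entropy after $q$ traces lies between $\sum_i(1-q\eta_i)_+$ and $2\sum_i2^{-cq\eta_i}$ for an absolute constant $c>0$. In the same setting, conditional $\alpha$-informations of orders $\alpha>1$ determine the exponent of small success probabilities, up to factors $O(\log^2n)$ in the exponent and in the number of traces.

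## I. Introduction

Since the work of Standaert, Malkin and Yung [1], side-channel leakage has been measured in bits. De Chérisey et al. [2] turned this measure into a bound on the success probability of every attack. Liu, Cheng, Guilley and Rioul [3] sharpened the bound with a conditional $\alpha$-information. These results give a necessary number of traces, and their sharpness is assessed by simulation on particular leakage models. An evaluator also wants to know whether the information in one trace *determines* the number of traces, whatever the model.

In this paper we answer this question when the key is added to the plaintext. The key $K\in\mathbb F_2^n$ is uniform, and the known plaintexts $T_1,\dots,T_q$ are independent and uniform. The trace $Y_i$ is the output of a known memoryless channel with input $X_i=T_i\oplus K$. This channel is arbitrary, so it may include an S-box, fresh masks, any leakage function and any noise.

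For a subspace $V$, the quantity $I(X;Y\mid X\bmod V)$ is the leakage of one trace to an attacker who already knows $K\bmod V$. Let $\eta_1\le\dots\le\eta_n$ be the slopes of the lower convex hull of the points $(\dim V,\,I(X;Y\mid X\bmod V))$. Our main result is

$$\sum_{i=1}^n(1-q\eta_i)_+\;\le\;H(K\mid T^q,Y^q)\;\le\;2\sum_{i=1}^n2^{-cq\eta_i}.$$

Up to absolute constants, the right side is the key entropy that remains when bit $i$ is simply probed with probability $\eta_i\le1/2$ in each trace. Thus *random probing of bits is the slowest way to leak a key with given slopes*. Consequently the number $q_{\min}$ of traces needed for a 95% success rate satisfies

$$\tfrac12F\le q_{\min}\le CF\log(2n),\qquad F=\max_{V\ne0}\frac{\dim V}{I(X;Y\mid X\bmod V)},$$

and both ends are attained up to constants. The leakage need not have any linear structure. The statements concern scaling: our constants are far too large for numerical use with $n=8$, and the attack is the MAP rule, which need not be efficient.

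The lower bounds are easy. The upper bound rests on the following ingredients:

- the *polynomial Freiman–Ruzsa theorem* of Gowers, Green, Manners and Tao [4], which is the only deep result we use;
- an *entropy contraction inequality*, by which many weak traces are grouped into one strong trace;
- an *inverse theorem for exchangeable sums*, which turns a key confusion into a random subspace along which every trace is almost invariant;
- a *multiscale potential*, which shows that many independent strong traces cannot share such a subspace.

Section II gives the definitions. Section III proves the contraction inequality and the inverse theorem, and Section IV proves the exponential decay. Section V compares the result with earlier work. Section VI derives the side-channel theorems and gives the extremal examples.

## II. Background and Definitions

All random variables are finite-valued, except for auxiliary uniform labels. Logarithms are in base 2, and $A^j=(A_1,\dots,A_j)$. The letters $c,C$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. Their values may change from line to line.

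### A. Deficiency Along a Subspace

Let $G$ be an $\mathbb F_2$-space of dimension $n$. A *source* is a pair $\mathsf A=(A,Z)$, where $A\in G$ and $Z$ is side information. We write $H(\mathsf A)=H(A|Z)$, and $A/V$ for $A\bmod V$.

**Definition 1.** Let $V$ be a subspace, possibly a function of $Z$. The *deficiency* along $V$ is
$$D_V(A|Z)=\mathbb E\dim V-H(A\mid A/V,Z)\ge0.$$
We write $D(\mathsf A)=D_G(A|Z)=n-H(\mathsf A)$.

For uniform $A$ and fixed $V$, one has $D_V(A|Z)=I(A;Z\mid A/V)$. In general
$$H(A|Z)=H(A/V\mid Z)+\mathbb E\dim V-D_V(A|Z).\tag{1}$$

For fixed $V'\subset V$, extend the quotient map to a linear map $p:G\to V/V'$. The *layer* $\mathsf A[V/V']$ is the source $(p(A),(Z,A/V))$ on $V/V'$. Since $(p(A),A/V)$ and $A/V'$ determine each other, we have the following.

**Property 1 (Chain Rule).** For $V'\subset U\subset V$, the deficiency of $\mathsf A[V/V']$ along $U/V'$ is $D_U(A|Z)-D_{V'}(A|Z)$. In particular, $D_V$ is nondecreasing in $V$.

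**Property 2 (Nested Minimizers).** The functions $f(V)=H(A/V|Z)$ and $V\mapsto D_V(A|Z)$ are submodular. If $U$ minimizes $t\dim V+f(V)$ and $U'$ minimizes $t'\dim V+f(V)$, with $t>t'$, then $U\subset U'$.

*Proof.* The pair $(A/U,A/U')$ determines $A/(U\cap U')$, and each member determines $A/(U+U')$. Hence $f(U\cap U')+f(U+U')\le f(U)+f(U')$. By (1), the same holds for $D_V$. Compare $U$ with $U\cap U'$ and $U'$ with $U+U'$, and add the two inequalities. This gives $(t-t')(\dim U-\dim(U\cap U'))\le0$. ∎

### B. The Spectrum of a Source

**Definition 2.** Take the greatest convex function on $[0,n]$ that lies below all the points $(\dim V,D_V(A|Z))$, for fixed subspaces $V$. Its slopes $\eta_1\le\dots\le\eta_n$ on the unit intervals form the *spectrum* of $\mathsf A$.

Thus $0\le\eta_i\le1$, $\eta_1=\min_{V\neq0}D_V/\dim V$, and for real $q\ge0$,
$$\max_V\,(\dim V-qD_V)=\sum_i(1-q\eta_i)_+.\tag{2}$$

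Each vertex of the hull minimizes $D_V-\eta\dim V=(1-\eta)\dim V+f(V)-f(0)$ for a suitable $\eta$. Properties 1 and 2 therefore give the following instance of the principal partition of a submodular function [5].

**Property 3 (Flag).** The vertices are attained by subspaces $0=V_0\subset\dots\subset V_s=G$. If $\eta$ is the slope between $V_{r-1}$ and $V_r$, then $\mathsf A[V_r/V_{r-1}]$ has deficiency at least $\eta\dim U$ along each of its subspaces $U$.

For a source $(X,Y)$, let $(X_i,Y_i)$ be independent copies. Let $K$ be uniform and independent of them, and put $T_i=K+X_i$. The *equivocation* is
$$h(q)=H(K\mid T^q,Y^q).$$
The side-channel model is the case where $X$ is uniform.

### C. Sums and Fibres

For sources $\mathsf A=(A,Z)$ and $\mathsf B=(B,Z')$, define
$$\mathsf A+\mathsf B=\bigl(A+B,(Z,Z')\bigr),\qquad \mathsf A\wedge\mathsf B=\bigl(A,(Z,Z',A+B)\bigr).$$
These are the two transforms of channel polarization [6]. Applied to two copies of $\mathsf A$, they are written $\mathsf{SA}$ (sum) and $\mathsf{FA}$ (fibre). The copies are independent except in Section III-C. For independent copies,
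$$H(\mathsf{SA})+H(\mathsf{FA})=2H(\mathsf A),\qquad H(\mathsf{FA})\le H(\mathsf A).$$
Words in $\mathsf S,\mathsf F$ act from right to left.

### D. The Polynomial Freiman–Ruzsa Theorem

**Lemma 1** ([4, Thm. 1.8], for two equal distributions). If $A,A'$ are i.i.d. in $G$, there is a subspace $V$ such that
$$H(A/V)+D_V(A)\le11\bigl(H(A+A')-H(A)\bigr).$$

The left side is twice the entropic Ruzsa distance from $A$ to the uniform law on $V$. The next lemma is a version of the "endgame" of [4], which uses Tao's entropic Balog–Szemerédi–Gowers lemma [7].

**Lemma 2.** Let $(A_i,Z_i)_{i\le4}$ be exchangeable given $R$. Put $A=A_1+A_2$ and
$$\Sigma=(R,Z^4,A_1+A_2+A_3+A_4),\qquad Z=(\Sigma,A_1+A_3).$$
Let $P=H(A|\Sigma)$ and $Q=H(A|Z)\le P$. These are the entropies, given $R$, obtained by applying $\mathsf{FS}$ and $\mathsf{SF}$, respectively. There is a subspace $V$, a function of $Z$, such that
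$$H(A/V\mid Z)+D_V(A|Z)\le33(P-Q).$$

*Proof.* Put $B=A_2+A_3$. Each of $A$, $B$ and $A+B=A_1+A_3$ has entropy $P$ given $\Sigma$. Let $(A',B')$ be a conditionally independent copy of $(A,B)$ given $Z$. Then $H(A,B,A',B'|\Sigma)=P+2Q$ and $A+B'=A'+B$. Hence
$$H(A+A'|Z)=H(A+B'|Z)\le H(A+B'|\Sigma)\le I(A,B';A',B\mid\Sigma)\le4P-(P+2Q).$$
Apply Lemma 1 for each value of $Z$ and average. ∎

## III. Extracting Subspaces

### A. An Inequality on Words

Lemma 2 produces a subspace whenever $\mathsf S$ and $\mathsf F$ nearly commute. The next lemma describes what happens when they never do.

**Lemma 3.** For each $\varepsilon>0$ there are $N$ and $C_\varepsilon$ with the following property. Let $m\ge0$ be a function on the words of length at most $N$ in two letters $u,d$, and let $\xi\ge0$. Suppose that, whenever the terms are defined,
$$|m(uw)+m(dw)-2m(w)|\le\xi,\qquad m(dw)\le m(w),$$
$$(1+\varepsilon)m(udw)-m(duw)\le\xi.$$
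Then $(2+\varepsilon/2)\,m(d)-m(du)\le C_\varepsilon\xi$.

*Proof.* Choose $N\ge3$ with $(\varepsilon/2)(1+\varepsilon/2)^{N-2}>1$. First let $\xi=0$. Since $m(udw)=2m(dw)-m(ddw)\ge m(dw)$, the hypotheses give
$$m(duw)+m(ddw)\ge(2+\varepsilon)\,m(dw)\qquad(|w|\le N-2).\tag{3}$$

Put $\rho(w)=m(dw)/m(w)\le1$. If the conclusion fails, then $m(d)>0$, and (3) for the empty word gives $\rho(d)>\varepsilon/2$.

If $m(w)$ and $\rho(w)$ are positive, then so are $m(uw)$ and $m(dw)$. By (3), the average of $\rho(uw)$ and $\rho(dw)$ with these two weights is at least $(1+\varepsilon/2)\rho(w)$. Starting from $w=d$, we reach in $N-2$ steps a word with $\rho>1$. This is a contradiction.

For $\xi=0$ the hypotheses are finitely many homogeneous linear inequalities. By Farkas' lemma, the conclusion is a nonnegative linear combination of them. The same combination proves the case $\xi>0$. ∎

### B. Entropy Contraction

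For independent sources $\mathsf A=(A,Z)$ and $\mathsf B=(B,Z')$, put
$$J(\mathsf A,\mathsf B)=I(B;A+B\mid Z,Z')=D(\mathsf A)-D(\mathsf A+\mathsf B).$$

**Proposition 1.** Let $\kappa=1/16$. If $H(B/V|Z')\ge\kappa(n-\dim V)$ for every fixed subspace $V$, then $J(\mathsf A,\mathsf B)\ge cD(\mathsf A)$ for every $\mathsf A$.

*Proof.* For a distribution $p$ on $G$, let
$$\psi(p)=\max_V\,[\kappa(n-\dim V)-H(p/V)]\ge0.$$
Let $\Gamma(\mathsf C)$ be the mean of $\psi$ over the posterior distributions of a source $\mathsf C$. Put $\mathsf A_k=\mathsf F^k\mathsf A$ and $J_k=J(\mathsf A_k,\mathsf B)$.

*Step 1: $\Gamma(\mathsf{SA}_k)\le2J_k-J_{k+1}$.* Take two independent copies $A,A'$ of $\mathsf A_k$, and condition on all side information. Since $A+A'$ is independent of $B$, we have $J_{k+1}=I(B;A+B,A'+B)$. Therefore
$$2J_k-J_{k+1}=I(A+B;A'+B).$$
Reducing modulo $V$ shows that this is at least $H(B/V)-H((A+A')/V)$. Choose $V$ as a function of the side information of $A$ and $A'$, and average over $Z'$. This proves the claim, and in particular $J_{k+1}\le2J_k$.

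*Step 2: monotonicity.* Write $\mathsf C\preceq\mathsf C'$ if every continuous, convex, translation-invariant function $g$ of the posterior has at least as large a mean under $\mathsf C'$ as under $\mathsf C$. Jensen's inequality gives $\mathsf{SC}\preceq\mathsf C\preceq\mathsf{FC}$.

Both operations preserve $\preceq$. Indeed, let $\hat g$ be the positively homogeneous extension of $g$. The expressions $g(p*p')$ and $\sum_z\hat g(p(\cdot)p'(\cdot+z))$ are convex and translation-invariant in each of $p$ and $p'$, so the two arguments can be replaced one at a time.

By induction, $w\mathsf C\preceq\mathsf F^j\mathsf C$ whenever $|w|\le j$. Taking $g=\psi$, we get
$$\Gamma(\mathsf{SF}w\mathsf A_k)\le\Gamma(\mathsf{SA}_{k+N})\qquad(|w|<N).$$

*Step 3: summation.* Put $m(w)=D(w\mathsf A_k)$, with $u=\mathsf F$ and $d=\mathsf S$. Lemma 2 and (1) give $m(duw)\ge m(udw)$ and
$$\Gamma(\mathsf{SF}w\mathsf A_k)\ge\kappa\,m(udw)-33\bigl(m(duw)-m(udw)\bigr).$$
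So Lemma 3 applies with $\varepsilon=\kappa/33$ and $\xi=2J_{k+N}-J_{k+N+1}$. With $x_k=2^{-k}D(\mathsf{SA}_k)$, it gives
$$(2+\varepsilon/2)x_k-2x_{k+1}\le C2^{-k}(2J_{k+N}-J_{k+N+1}).$$
Since $D(\mathsf{SA}_k)=2D(\mathsf A_k)-D(\mathsf A_{k+1})$ and $D\le n$, we have $\sum_kx_k=2D(\mathsf A)$. Summing over $k$ gives $\varepsilon D(\mathsf A)\le2CJ_N\le2^{N+1}CJ_0$. ∎

Call a source $(X,Y)$ *strong* if $H(X\mid X/V,Y)\le\frac18\dim V$ for every fixed subspace $V$. A block of $q_0$ traces is equivalent to one trace of the *grouped source*
$$\bigl(X_1,\;(Y^{q_0},(X_1+X_i)_{i\le q_0})\bigr).$$

**Proposition 2.** If $\eta_1>0$, the grouped source is strong for some $q_0\le C/\eta_1$.

*Proof.* Let $\mathsf A=(X,Y)$ and $\mathsf B=(K,(T^j,Y^j))$, so that $h(j)-h(j+1)=J(\mathsf A,\mathsf B)$. Suppose that $h(j)>n/8$. Let $V$ minimize $\frac1{16}\dim V+H(K/V\mid T^j,Y^j)$.

Comparison with $G$ gives $H(K/V\mid T^j,Y^j)\le n/16$, and so $\dim V\ge n/16$. Comparison with the subspaces of $V$ shows that $\mathsf B[V/0]$ satisfies the hypothesis of Proposition 1. Conditioning on $K/V$, we obtain
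$$J(\mathsf A,\mathsf B)\ge J(\mathsf A[V/0],\mathsf B[V/0])\ge cD_V(X|Y)\ge c\eta_1n/16.$$
Hence $h(q_0)\le n/8$ for $q_0=\lceil16/(c\eta_1)\rceil$.

The entropy of the grouped source is $h(q_0)$, so this is the required inequality for $G$. For a general subspace $U$, apply the same argument to $\mathsf A[U/0]$, whose smallest slope is at least $\eta_1$. Its equivocation at $q_0$ is the entropy of the grouped source given $X_1/U$. ∎

### C. An Inverse Theorem for Exchangeable Sums

We shall need to find a subspace when the summands are only nearly independent. Moreover, the subspace must be computable from the *other* summands.

**Proposition 3.** Let $0<\varepsilon<1$, and let $M\ge C_\varepsilon$ be a power of two. Let $(B_t,Z_t)_{t\le M}$ be an exchangeable sequence of sources on an $\mathbb F_2$-space, with
$$H(B^M|Z^M)\ge M\bigl(H(B_1|Z_1)-\gamma\bigr),\qquad H(B_1+\dots+B_M\mid Z^M)\le s.$$
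Then there are $i\le M/4$ and a subspace $W$, a function of $R=(B_t,Z_t)_{t\le i}$, such that
$$(1-\varepsilon)\,\mathbb E\dim W\le s+M\gamma,$$
$$H(B_M/W\mid Z_M,R)\le C_\varepsilon\Bigl(\gamma+\frac sM\Bigr)\log M.$$

*Proof.* Put $r=M/4$ and $s'=s+M\gamma$.

*Step 1: near independence.* For every index set $I$, the first hypothesis gives $I(B_I;Z^M,B_{I^c}\mid Z_I)\le M\gamma$. Hence
$$H\Bigl(\sum_{t\in I}B_t\Bigm|Z_I\Bigr)\le s'.\tag{4}$$

The numbers $H(B_1|Z_1)-H(B_t|B^{t-1},Z^M)$ are nonnegative and nondecreasing in $t$, and their sum is at most $M\gamma$. So the one with $t=2r$ is at most $2\gamma$.

From now on we use only the indices in $[2r]$. By exchangeability and the chain rule,
$$I(B_I;Z^{2r},B_{[2r]\setminus I}\mid Z_I)\le2\gamma|I|.$$
Let $R,R'$ be functions of the pairs outside $I$. Let $(A,Z)$ be a function of $R$ and the pairs in $I$, where $Z$ includes $Z_I$. Then
$$H(A|Z,R,R')\ge H(A|Z,R)-2\gamma|I|.\tag{5}$$

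*Step 2: a decreasing functional.* Let $S=B_1+\dots+B_r$. Let $R_j$ consist of the pairs with indices in $\{1,\dots,j\}\cup\{r+1,\dots,r+j\}$. Define
$$\varphi(j)=\min_W\bigl[(1-\varepsilon)\,\mathbb E\dim W+H(S/W\mid Z^{2r},R_j)\bigr],$$
where $W$ ranges over the subspace-valued functions of $R_j$. Then $\varphi$ is nonincreasing, and $0\le\varphi\le s'$.

Fix $0\le j<r/2$ and a minimizer $W$. This $W$ satisfies the first conclusion. We show that it satisfies the second for some $j$.

Apply a word $w$ to the sources $(B_t/W,Z_t)$, along a binary tree whose leaves are a set $I$ of $2^{|w|}$ indices outside $R_j$. The result is a source $(A,Z)$, where $A$ is the sum of some of the leaves and $Z$ includes $Z_I$. Put $m(w)=H(A|Z,R_j)$. By exchangeability this does not depend on the choice of leaves. By (5),
$$0\le2m(w)-m(\mathsf Sw)-m(\mathsf Fw)\le2\gamma\,2^{|w|+1},\qquad m(\mathsf Fw)\le m(w).\tag{6}$$

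*Step 3: a subspace lowers $\varphi$.* Let $(A,Z)$ come from the word $\mathsf{SF}w$, with $|I|\le b\le r/2$. Place the leaves that occur in $A$ inside $\{j+1,\dots,j+b\}$. Place the other leaves inside $\{r+j+1,\dots,r+j+b\}$. Then $S/W$ equals $A$ plus a function of the pairs outside $I$.

Let $V$ be given by Lemma 2, and let $W'\supset W$ be its preimage. It is a function of $(Z,R_j)$, and hence of $R_{j+b}$. By the chain rule and (5),
$$\begin{aligned}H(S/W|Z^{2r},R_j)&\ge H(S/W'|Z^{2r},R_j,Z)+H(S/W\mid S/W',Z^{2r},R_j,Z)\\&\ge H(S/W'|Z^{2r},R_{j+b})+H(A\mid A/V,Z,R_j)-2\gamma b.\end{aligned}$$
Use $W'$ as a candidate in $\varphi(j+b)$, and then apply (1) and Lemma 2:
$$\begin{aligned}\varphi(j)-\varphi(j+b)+2\gamma b&\ge\varepsilon\,\mathbb E\dim V-D_V(A|Z,R_j)\\&\ge\varepsilon\,m(\mathsf{SF}w)-33\bigl(m(\mathsf{FS}w)-m(\mathsf{SF}w)\bigr).\end{aligned}\tag{7}$$

*Step 4: summation.* Let $N$ correspond to $\varepsilon'=\varepsilon/33$ in Lemma 3. Define $k_0$ by $2^{k_0+N}=r/2$. Put
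$$b_k=2^{k+N},\qquad\xi_k=\varphi(j)-\varphi(j+b_k)+2\gamma b_k,\qquad x_k=2^{-k}m(\mathsf{FS}^k).$$
By (6) and (7), Lemma 3 applies to $w\mapsto m(w\mathsf S^k)$, with $u=\mathsf S$ and $d=\mathsf F$. For $k<k_0$ it gives
$$(2+\varepsilon'/2)x_k-2x_{k+1}\le C_\varepsilon2^{-k}\xi_k.$$
Moreover, (6) gives
$$2^{-k}m(\mathsf S^k)\le2^{-k-1}m(\mathsf S^{k+1})+x_k/2+2^{-k}\xi_k.$$
By (4), $x_{k_0}\le2^{-k_0}m(\mathsf S^{k_0})\le2^{-k_0}s'$. Summing both inequalities over $k<k_0$, we get for the empty word
$$m(\varnothing)\le C_\varepsilon\Bigl(2^{-k_0}s'+\sum_{k<k_0}2^{-k}\xi_k\Bigr).$$
The average of $\xi_k$ over $0\le j<r/2$ is at most $b_k(2s'/r+2\gamma)$. So for some $j$ we have $m(\varnothing)\le C_\varepsilon(\gamma+s/M)\log M$. Take $i=2j$ and relabel the indices by exchangeability. ∎

## IV. Exponential Decay of the Equivocation

One might hope that each strong trace removes a fixed fraction of the entropy of any prior. This is false. Suppose that the bits of $K$ are independent with a small parameter $p$, and that each is observed through a fixed binary symmetric channel. One trace then removes only a fraction $O(1/\log(1/p))$ of $H(K)$. Iterating a one-step entropy bound can therefore give at best $h(q)\le 2n2^{-c\sqrt q}$, which costs $\log^2n$ traces. We argue instead on all the traces at once.

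### A. A Multiscale Potential

Fix an integer $\ell\ge1$ and put $t_a=2^{-a}$.

**Definition 3.** For a source $\mathsf B=(B,Z)$, let
$$\Phi(\mathsf B)=\sum_{a=1}^\ell\min_W\bigl[t_a\dim W+H(B/W|Z)\bigr],$$
where $W$ ranges over fixed subspaces. For a further variable $R$, let $\Phi(\mathsf B|R)$ be the mean of $\Phi$ over the sources conditioned on the values of $R$.

Let $U_a$ be a minimizer at $t_a$. Put $U_0=0$, which is a minimizer at $t_0=1$. By Property 2, $U_0\subset\dots\subset U_\ell$. Write
$$e_a=\dim(U_a/U_{a-1}),\qquad\mu=\sum_{a=1}^\ell t_ae_a.$$

**Lemma 4.**

(i) One has $0\le\Phi(\mathsf B)\le\ell H(\mathsf B)$ and $\frac12(H(\mathsf B)-2^{-\ell}n)\le\mu\le H(\mathsf B)$.

(ii) One has $\Phi(\mathsf B)-\Phi(\mathsf B|R)=\sum_ag_a$, where $g_a\ge0$ is the decrease of the $a$-th term. Let $(B_a,Z_a)=\mathsf B[U_a/U_{a-1}]$. For every subspace $W\subset U_a/U_{a-1}$ that is a function of $R$ and of independent randomness,
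$$g_a\ge t_a(e_a-\mathbb E\dim W)-H(B_a/W\mid Z_a,R,W).$$

*Proof.* Let $f(W)=H(B/W|Z)$. Taking $W=0$ bounds $\Phi$. The minimality of $U_a$ and $U_{a-1}$ gives
$$t_ae_a\le f(U_{a-1})-f(U_a)\le2t_ae_a,$$
and comparison with $G$ gives $f(U_\ell)\le t_\ell n$. Summing over $a$ proves (i).

For (ii), use the preimage of $W$ in $U_a$ as a candidate in the conditional minimum. Its cost is at most
$$t_a(\dim U_{a-1}+\mathbb E\dim W)+f(U_a)+H(B_a/W\mid Z_a,R,W).$$
The choice $W=U_a/U_{a-1}$ gives $g_a\ge0$. ∎

### B. From a Period to a Subspace

A random vector $\Delta$ is a *period* of $O=(X,Y)$ if $(X+\Delta,Y,\Delta)$ has the same law as $(X,Y,\Delta)$.

**Proposition 4.** Let $0<\varepsilon<1$, and let $\Delta$ be a period of $O$ with $H_0=H(\Delta)>0$. Put $\ell=\lceil\log(4n/H_0)\rceil$, and suppose that
$$I(\Delta;O)\le\frac{H_0}{C_\varepsilon\ell}.$$
Then there are a variable $\Theta$, with $\Theta-\Delta-O$ a Markov chain, and a subspace $V$ determined by $\Theta$, such that
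$$v=\mathbb E\dim V\ge H_0/2,\qquad D_V(X|Y,\Theta)\le3\varepsilon v.$$

*Proof. Step 1: conditioning.* Regard $\Delta$ as a source without side information. Generate $\Theta_0$ from $\Delta$ so as to minimize $\Phi(\Delta|\Theta_0)-4\ell H(\Delta|\Theta_0)$. The minimum is the convex envelope of a continuous function on a simplex, so it is attained.

Comparison with a constant $\Theta_0$ gives $I(\Theta_0;\Delta)\le H_0/4$. For each value $\theta$, define $U_a,e_a,\mu$ from the conditional law of $\Delta$. Lemma 4(i) gives
$$\mathbb E\mu\ge H_0/4.\tag{8}$$

In Steps 2–4 we condition on $\Theta_0=\theta$. The vector $\Delta$ remains a period. We write $\beta=I(\Delta;O\mid\Theta_0=\theta)$. The optimality of $\Theta_0$ implies that, for every $R$ coupled with $\Delta$,
$$\Phi(\Delta)-\Phi(\Delta|R)\le4\ell\,I(R;\Delta).\tag{9}$$

*Step 2: a stationary walk.* Draw $O_0=(X_0,Y)$ with the law of $O$. Given the past, draw $\Delta_t$ from the law of $\Delta$ given $O=O_{t-1}$, and put $O_t=(X_{t-1}+\Delta_t,Y)$. This Markov chain is stationary.

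Let $M_a=2^a\Lambda$. Here $\Lambda$ is a power of two, at most $C_\varepsilon\ell$, chosen so that Proposition 3 applies to every $M_a$ and its factor $C_\varepsilon\log M_\ell$ is at most $\varepsilon\Lambda$. Run the walk for $L=M_\ell$ steps. Then
$$H(\Delta^L)\ge L\,H(\Delta|O)=L\bigl(H(\Delta)-\beta\bigr).\tag{10}$$

*Step 3: splitting $\beta$ among the layers.* At level $a$, let $(B_t,Z_t)$ be the layer $\Delta_t[U_a/U_{a-1}]$, so that $Z_t=\Delta_t/U_a$. Define
$$\gamma_a=H(B_1|Z_1)-\frac{H(B^L|Z^L)}{L},\qquad\iota_a=\frac{I(B^{M_a};O_0\mid Z^{M_a})}{M_a}.$$
The $\gamma_a$ telescope, and (10) gives $\sum_a\gamma_a\le\beta$.

Put $\iota(a,M)=\frac1MI((\Delta_t/U_a)_{t\le M};O_0)$. The Markov property and stationarity give $\iota(a,2M)\le\iota(a,M)$. Hence
$$\iota_a=\iota(a-1,M_a)-\iota(a,M_a)\le\iota(a-1,M_a)-\iota(a,2M_a).$$
These terms telescope too, and $\sum_a\iota_a\le\iota(0,1)=\beta$.

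Let $D_a$ be the deficiency of the layer $O[U_a/U_{a-1}]$. Given $O_0$ and $Z^{M_a}$, the vector $X_{M_a}/U_a$ is known, and $B_1+\dots+B_{M_a}$ is determined by $X_{M_a}/U_{a-1}$. Therefore
$$H(B_1+\dots+B_{M_a}\mid Z^{M_a})\le s_a:=\min\{e_a,\;e_a-D_a+M_a\iota_a\}.$$

Cut $[L]$ into consecutive windows of length $M_a$. Put the pairs of a window in uniformly random order, and append to each $Z_t$ its original position. By stationarity and subadditivity, the resulting exchangeable sequence satisfies the hypotheses of Proposition 3 with $\gamma_a$ and $s_a$.

We obtain a subspace $W$ of $U_a/U_{a-1}$, computed from at most $M_a/4$ randomly chosen pairs of the window, with
$$\mathbb E\dim W\le\varepsilon e_a+s_a+M_a\gamma_a.$$
Modulo $W$, a further random pair has conditional entropy at most $\varepsilon\Lambda\gamma_a+\varepsilon t_ae_a$. Subtracting this entropy from $t_a(e_a-\mathbb E\dim W)$ leaves at least
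$$g_a'=t_a(D_a-2\varepsilon e_a)-\Lambda(\iota_a+2\gamma_a).$$

*Step 4: one observation serves all levels.* Let $\tau$ be uniform on $[L]$. Select every other index independently with probability $x$. Let $R_x$ consist of $\tau$, the selected indices and their increments. The function $x\mapsto I(R_x;\Delta_\tau)$ is nondecreasing.

Order the indices by independent uniform labels in $[0,1]$, and expand $H(\Delta^L)$ by the chain rule in that order. This is the area identity of [8], and with (10) it gives
$$\int_0^1I(R_x;\Delta_\tau)\,dx=H(\Delta)-\frac{H(\Delta^L)}L\le\beta.$$
So $R=R_{1/2}$ satisfies $I(R;\Delta_\tau)\le2\beta$.

With probability at least $1/2$, at least $M_a/4$ indices of the level-$a$ window of $\tau$ are selected. This event is independent of $\tau$ and of the walk. When it occurs, draw the pairs needed in Step 3 uniformly among the selected ones. By symmetry, they and the pair at $\tau$ have the joint law used in Step 3. Otherwise, take $W$ to be the whole layer.

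Lemma 4(ii) then gives $g_a\ge\frac12\max(g_a',0)$. By (9), $\sum_ag_a'\le16\ell\beta$, and so
$$\sum_at_aD_a\le2\varepsilon\mu+(3\Lambda+16\ell)\beta.\tag{11}$$

*Step 5: a random level.* Average (11) over $\theta$. The Markov condition gives $\mathbb E\beta\le I(\Delta;O)$. By (8) and the hypothesis, with $C_\varepsilon$ large enough,
$$\mathbb E\sum_at_aD_a\le3\varepsilon\,\mathbb E\mu.$$
Draw an independent level $a^*\in[\ell]$ with $\mathbb P(a^*\ge a)=2t_a$. Put $\Theta=(\Theta_0,a^*)$ and $V=U_{a^*}$. Then $v=2\mathbb E\mu\ge H_0/2$. By Property 1,
$$D_V(X|Y,\Theta)=2\,\mathbb E\sum_at_aD_a\le3\varepsilon v.\qquad∎$$

### C. Independent Traces Cannot Share a Subspace

**Lemma 5.** Let $(X,Z)$ be a source, let $V$ be a subspace determined by a variable $\Theta$, and let $m\ge1$ be an integer. There is a random subspace $W$, conditionally independent of $\Theta$ given $(X,Z)$, such that both $\frac1m\mathbb E\dim W$ and $\mathbb E\dim((V+W)/W)$ are at most
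$$\frac{H(X|Z)}m+\zeta,\qquad\text{where }\zeta=D_V(X|Z,\Theta)+I(\Theta;X|Z).$$

*Proof.* Keep $Z$ fixed and run the following Gibbs sampler, starting from $X_0$ with the law of $X$. Draw $\Theta_t$, with its subspace $V_t$, from the law of $\Theta$ given $X=X_{t-1}$. Then draw $X_t$ from the law of $X$ given $\Theta=\Theta_t$ and $X/V_t=X_{t-1}/V_t$.

This process is stationary, and
$$\begin{aligned}H(X^m|X_0,\Theta^m,Z)&\ge m\bigl[H(\Theta|X,Z)+H(X|X/V,\Theta,Z)-H(\Theta|Z)\bigr]\\&=m(\mathbb E\dim V-\zeta).\end{aligned}$$

Put $W_m=V_1+\dots+V_m$. The increments of the walk lie in $V_1\times\dots\times V_m$. The summation map onto $W_m$ has a kernel of dimension $\sum_t\dim V_t-\dim W_m$. Hence
$$H(X|Z)\ge H(X_m|X_0,\Theta^m,Z)\ge\mathbb E\dim W_m-m\zeta.$$

By stationarity, $\mathbb E\dim(W_t/W_{t-1})$ is nonincreasing in $t$. So $\mathbb E\dim(W_{m+1}/W_m)\le\frac1m\mathbb E\dim W_m$. Take for $(X,\Theta,W)$ the triple $(X_m,\Theta_{m+1},W_m)$. ∎

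**Proposition 5.** Let $O_1,\dots,O_r$ be independent copies of a strong source. Let $V$ be a subspace determined by $\Theta$, with $v=\mathbb E\dim V\ge2^{1-\ell}n$. Suppose that, for every $j\le r$,
$$I(\Theta;O_j|O^{j-1})+D_V(X_j\mid Y_j,\Theta,O^{j-1})\le v/32.\tag{12}$$
Then $r\le16\ell$.

*Proof.* Given all the other variables, let $B$ be uniform on $V$. Put $\mathsf B=(B,\Theta)$. Then $0\le\Phi(\mathsf B|O^j)\le\ell v$. It suffices to show that this quantity drops by at least $v/16$ at each step.

Condition on a value of $O^{j-1}$, and take $U_a,e_a,\mu$ from the conditioned source $\mathsf B$. Lemma 4(i) gives $\mathbb E\mu\ge v/4$. Write $O_j=(X,Y)$, whose law is unaffected by the conditioning.

Let $(\bar X_a,\bar Z_a)=O_j[U_a/U_{a-1}]$. Put $V^a=V\cap U_a$, and let $\bar V_a$ be its image in $U_a/U_{a-1}$. Given its side information, the layer of $\mathsf B$ is uniform on a coset of $\bar V_a$. Lemma 5 with $m=2^a$ and Lemma 4(ii) with $R=O_j$ therefore give
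$$g_a\ge t_ae_a-2\bigl[t_aH(\bar X_a|\bar Z_a)+D_{\bar V_a}(\bar X_a|\bar Z_a,\Theta)+I(\Theta;\bar X_a|\bar Z_a)\bigr].$$

We sum the three terms in brackets over $a$.

- The source is strong, so $\sum_at_aH(\bar X_a|\bar Z_a)\le\frac18\sum_at_a\dim U_a\le\mu/4$.
- We have
$$H(\bar X_a\mid\bar X_a/\bar V_a,\bar Z_a,\Theta)\ge H(X/U_{a-1}\mid X/V^a,Y,\Theta)=H(X/V^{a-1}\mid X/V^a,Y,\Theta).$$
Also $\dim\bar V_a=\dim V^a-\dim V^{a-1}$. So the deficiencies sum to at most $D_{V^\ell}(X|Y,\Theta)\le D_V(X|Y,\Theta)$.
- By the chain rule, the informations sum to at most $I(\Theta;O_j)$.

Average over $O^{j-1}$ and use (12). The drop is at least $\frac12\mathbb E\mu-v/16\ge v/16$. ∎

### D. The Decay Bound

**Proposition 6.** For every source and every $q\ge0$, one has $h(q)\le2n\,2^{-cq\eta_1}$.

*Proof.* Suppose first that the source is strong. Let $K'$ be a conditionally independent copy of $K$ given $(T^q,Y^q)$, and put $\Delta=K+K'$.

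Exchanging $K$ and $K'$ replaces $X_i$ by $X_i+\Delta$. So $\Delta$ is a period of every $O_i=(X_i,Y_i)$. Moreover,
$$H_0=H(\Delta)\ge H(K'\mid K,T^q,Y^q)=h(q).$$
We may assume that $H_0>0$. Put $\ell=\lceil\log(4n/H_0)\rceil\le3\log(2n/H_0)$.

The $O_i$ are independent, and they are exchangeable jointly with $\Delta$. Hence the numbers $I(\Delta;O_j|O^{j-1})=I(\Delta,O^{j-1};O_j)$ are nondecreasing in $j$. Their sum is at most $H_0$, so each is at most $2H_0/q$ for $j\le q/2$.

Take $\varepsilon=1/200$, and suppose that $q\ge\max(512,2C_\varepsilon\ell)$. Proposition 4 gives a channel from $\Delta$ to $\Theta$. Generate $\Theta$ from $\Delta$ through this channel, independently of everything else. Then $v\ge H_0/2\ge2^{1-\ell}n$, and $D_V(X_j|Y_j,\Theta)\le3\varepsilon v$ for every $j$.

For $j\le q/2$, data processing gives
$$I(\Theta,O^{j-1};O_j)\le2H_0/q\le v/128.$$
This bounds the first term of (12). It also bounds the increase of $D_V(X_j|Y_j,\Theta)$ caused by conditioning on $O^{j-1}$. Since $3/200+2/128<1/32$, condition (12) holds. Proposition 5 gives $\lfloor q/2\rfloor\le16\ell$.

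In all cases, therefore, $q\le C\log(2n/H_0)$. Thus $h(q)\le2n\,2^{-q/C}$ for strong sources.

For a general source with $\eta_1>0$, group the traces by Proposition 2. This gives $h(q)\le2n\,2^{-\lfloor q/q_0\rfloor/C}$, which proves the claim for $q\ge q_0$. For $q<q_0$, or for $\eta_1=0$, the bound $h(q)\le n$ suffices if $c$ is small enough. ∎

## V. Comparison to Previous Results

### A. Information-Theoretic Bounds

The single-trace bound of [2] gives $q_{\min}\ge cn/I(X;Y)$. This is the case $V=G$ of our lower bound. It can be arbitrarily loose, since one key bit may leak much less than the others. The sharper bounds of [2], [3] use the information carried by all $q$ traces, which is estimated by simulation. They do not give a sufficient number of traces in terms of one trace.

### B. Pairwise Bounds

Success exponents [9] compare the true key with one competitor at a time. Let $b$ be the smallest Bhattacharyya distance between the laws of $(T,Y)$ under two distinct keys. The classical two-point and union bounds are
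$$\tfrac14\,2^{-2qb}\le1-\mathbb P_s\le2^{n-qb}.$$
They determine $q_{\min}$ within a factor $O(n)$, which is the usual logarithm of the number of hypotheses.

### C. Linear Leakage

When each trace reveals one random linear form, key recovery is the problem of sampling a spanning set of a matroid. Karger's sampling theorem [10] then gives the factor $\log n$. Proposition 5 plays the role of that theorem for subspaces that are only approximately invariant, and that the attacker cannot observe.

### D. Additive Combinatorics

Abbe, Sandon, Shashkov and Viazovska [11] applied [4] to the polarization of Reed–Muller codes. Cohen and Zakharov [12] and Park [13] extracted subspaces from sums of independent variables with moderate doubling. Propositions 3 and 4 concern dependent summands, and a period whose entropy may be far smaller than that of the source.

To our knowledge, the exponential bound of Proposition 6, and the optimal factor that it gives for arbitrary leakage, are new. Table I summarizes the comparison.

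**Table I.** Single-trace estimates of $q_{\min}$.

| Quantity | Ref. | Leakage | Worst-case gap |
|---|---|---|---|
| $n/I(X;Y)$ | [2] | arbitrary | unbounded |
| Pairwise distance | classical | arbitrary | $\Theta(n)$ |
| Matroid packing number | [10] | one linear form | $\Theta(\log n)$ |
| $1/\eta_1$ | this paper | **arbitrary** | $\Theta(\log n)$ |

## VI. Application to Side-Channel Analysis

### A. Theoretical Derivation

We return to the model of Section I. The variables $X_i=T_i\oplus K$ are i.i.d., uniform and independent of $K$. So $(X,Y)$ is a source, and $D_V(X|Y)=I(X;Y\mid X/V)$. The Hamming weight model $Y=w_H(S(T\oplus K))+N$ of [3] has this form. Let $\mathbb P_s(q)$ be the success probability of the MAP attack with $q$ traces.

**Theorem 1.** There is an absolute constant $c>0$ such that, for every source on $\mathbb F_2^n$ with spectrum $(\eta_i)$ and every integer $q\ge0$,
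$$\sum_{i=1}^n(1-q\eta_i)_+\le H(K\mid T^q,Y^q)\le\sum_{i=1}^n\min\{1,\,2^{1-cq\eta_i}\}.\tag{13}$$

*Proof.* The traces are independent given $K$, and $I(K;T_1,Y_1\mid K/V)=D_V(X|Y)$. Hence
$$h(q)\ge H(K\mid K/V,T^q,Y^q)\ge\dim V-qD_V(X|Y).$$
The lower bound follows from (2).

For the upper bound, expand along the flag of Property 3:
$$h(q)=\sum_rH(K/V_{r-1}\mid K/V_r,T^q,Y^q).$$
Given $K/V_r$ and $T_i$, the vector $X_i/V_r$ is known. So the $r$-th term is at most the equivocation of the layer $(X,Y)[V_r/V_{r-1}]$. Bound it by Proposition 6, and also by $\dim(V_r/V_{r-1})$. ∎

*Remark 1.* The constants do not depend on the alphabet of $Y$. Theorem 1 therefore extends to real-valued traces by quantization.

*Remark 2.* The proof also shows which part of the key is learned. Let $V$ be the member of the flag that contains exactly the slopes at most $\eta$. Then
$$H(K/V\mid T^q,Y^q)\le2n\,2^{-cq\eta},\qquad H(K\mid K/V,T^q,Y^q)\ge(1-q\eta)\dim V.$$

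We now relate (13) to Fano's inequality. Let $I_\alpha(V)=I_\alpha(X;Y\mid X/V)$, where
$$I_\alpha(X;Y|Z)=\min_{Q_{YZ}}D_\alpha(P_{XYZ}\|P_{X|Z}Q_{YZ})$$
is the conditional $\alpha$-information of [3]. Let $d_\alpha$ be the binary $\alpha$-divergence. The following is a single-trace form of [3, Thm. 1], with linear side information.

**Lemma 6.** For $\alpha>0$ and $\mathbb P_s(q)\ge2^{-\dim V}$,
$$d_\alpha\bigl(\mathbb P_s(q)\,\|\,2^{-\dim V}\bigr)\le qI_\alpha(V).\tag{14}$$

*Proof.* Give $K/V$ to the attacker, which cannot reduce the success probability. The problem becomes that of the layer $(X,Y)[V/0]$.

Replace the law of this layer by the product of the uniform law on $V$ and the minimizing $Q$. Over $q$ traces, the $\alpha$-divergence between the two experiments is $qI_\alpha(V)$. In the new experiment the observations are independent of the key, so the success probability is $2^{-\dim V}$. Apply data processing to the event of success, and use the monotonicity of $d_\alpha$. ∎

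**Corollary 1.** Let $q_{\min}$ be the least $q$ with $\mathbb P_s(q)\ge0.95$. Let
$$F=\frac1{\eta_1}=\max_{V\ne0}\frac{\dim V}{I(X;Y\mid X/V)}.$$
Then $\frac12F\le q_{\min}\le CF\log(2n)$. More generally, $1-\mathbb P_s(q)\le2n\,2^{-cq/F}$.

*Proof.* For $v\ge1$ we have $d_1(0.95\|2^{-v})\ge0.95v-0.29\ge v/2$, so (14) gives the lower bound. Jensen's inequality gives $\mathbb P_s(q)\ge2^{-h(q)}\ge1-h(q)$. Now apply (13). ∎

Small success probabilities are governed by the orders $\alpha>1$. Define
$$E(q)=\max_V\sup_{\alpha>1}\frac{\alpha-1}\alpha\bigl(\dim V-qI_\alpha(V)\bigr).$$

**Theorem 2.** Let $q\ge1$, $L=\max\{1,E(q)\}$ and $\lambda=\log(2n/L)$. Then
$$\mathbb P_s(q)\le2^{-E(q)},\qquad\mathbb P_s\bigl(\lceil C\lambda^2q\rceil\bigr)\ge2^{-C\lambda^2L}.$$

*Proof.* The first bound follows from (14) and the inequality $d_\alpha(p\|2^{-v})\ge v+\frac\alpha{\alpha-1}\log p$. When $\mathbb P_s(q)<2^{-\dim V}$, the bound for that $V$ is immediate. The second bound is trivial if $n<4L$, so assume $n\ge4L$.

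*Step 1: one tilted law for each subspace.* Let $\dim V>2L$. Choose $\alpha$ so that $\rho=(\alpha-1)/\alpha$ equals $2L/\dim V$. Then $I_\alpha(V)\ge\dim V/(2q)$.

With $Z=(Y,X/V)$, define a law $P^V$ by
$$P^V(z)\propto P(z)\,\|p_{X|z}\|_\alpha,\qquad P^V(x|z)\propto p(x|z)^\alpha.$$
Let $D_U^V$ be its deficiency along $U$. Substitution and the uniform expansion property of [3] give
$$\rho D_V^V-\mathrm{KL}(P^V\|P)=\rho I_\alpha(V).$$
Hence $n_V=\dim V/D_V^V$ satisfies $n_V\le2q$ and $n_V\,\mathrm{KL}(P^V\|P)\le2L$.

*Step 2: mixing the tilted laws.* For weights $w_V\ge0$, put
$$\Pi(w)=\max_U\Bigl[\dim U-\sum_Vw_Vn_VD_U^V\Bigr].$$
Choose $w$ to minimize $\sum_Vw_V+2\ln\max\{2L,\Pi(w)\}$. Comparison with $w=0$ gives $\sum_Vw_V\le2\lambda$.

We claim that $\Pi(w)\le2L$. By submodularity, the maximizers defining $\Pi$ have a least element $U$. If $\Pi>2L$, then $\dim U\ge\Pi>2L$. Every maximizer contains $U$, so increasing $w_U$ decreases $\Pi$ at rate at least $\dim U\ge\Pi$. This lowers the objective, a contradiction.

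Put $Q=\sum_Vw_Vn_V\le4q\lambda$. Taking $U=G$ shows that $Q\ge1/2$. Form a new source by drawing a public label $V$ with probability $w_Vn_V/Q$, and then drawing $(X,Y)$ from $P^V$. Its divergence from the true source, equipped with an independent label, is at most $4L\lambda/Q$.

By (2), the spectrum of the new source satisfies $\sum_i(1-Q\eta_i)_+\le2L$. So at most $4L$ of its slopes are below $1/(2Q)$. By Theorem 1, its equivocation after $q'=\lceil2Q\lambda/c\rceil$ traces is at most $5L$.

*Step 3: change of measure.* Let the attacker draw the labels and sample a key from the posterior of the new source. Jensen's inequality gives
$$-\log\mathbb P_s(q')\le5L+q'\cdot\frac{4L\lambda}Q\le C\lambda^2L.$$
Finally, $q'\le C\lambda^2q$. ∎

We do not claim that the factors $\lambda^2$ in Theorem 2 are optimal.

### B. Extremal Leakage Models

*Random probing of bits.* Fix $0<\eta_1\le\dots\le\eta_n\le1/2$. Reveal bit $i$ of $X$ with probability $\eta_i$, independently. Every subspace $V$ has $\dim V$ coordinates that are linearly independent on it. Hence $D_V\ge\eta_1+\dots+\eta_{\dim V}$, with equality for the span of the first coordinates. So the spectrum is $(\eta_i)$, and
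$$h(q)=\sum_i(1-\eta_i)^q\ge\sum_i2^{-2q\eta_i}.$$
The upper bound in (13) is thus attained, up to its constants, for every such spectrum. If all $\eta_i$ equal $\eta$, then $\mathbb P_s(q)=(1-\frac12(1-\eta)^q)^n$, and $q_{\min}\ge\frac12F\log(9n)$. The factor $\log n$ in Corollary 1 is therefore necessary.

*Random linear forms.* Reveal the values on $X$ of $k$ public linear forms, picked at random from a uniformly random basis of the dual space. Then $D_V\ge\frac kn\dim V$ and $D_G=k$, so every slope equals $k/n$. A nonzero vector lies in the common kernel with probability at most $2^{-k}$. Hence
$$h(q)\le\log(1+2^{n-qk})\le(n-qk)_++1,$$
and $q_{\min}=O(F)$. The lower bound in (13) is attained within one bit.

For $k\le n/2$ and $\eta=k/n$, these two models have the same spectrum. So no function of the spectrum determines $q_{\min}$ within a factor $o(\log n)$.

*The role of the order $\alpha$.* Reveal $X$ entirely with probability $1/n$. Otherwise reveal the value of one uniformly random public linear form. Then $I(X;Y)\le2$, so $q_{\min}\ge n/4$. For every $V\ne0$, at least one bit about $X$ given $X/V$ is revealed with probability at least $1/2$.

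For fixed $\alpha<1$, it follows that $I_\alpha(V)$ is bounded below, while $d_\alpha(0.95\|2^{-\dim V})$ is bounded above. Then (14) certifies only $O_\alpha(1)$ traces.

For fixed $\alpha>1$, one has
$$I_\alpha(V)\ge\max\Bigl\{\tfrac12,\ \dim V-\tfrac\alpha{\alpha-1}\log n\Bigr\},\qquad d_\alpha(0.95\|2^{-\dim V})\le\dim V.$$
Then (14) certifies only $O_\alpha(\log n)$ traces. Thus $\alpha=1$ is the only fixed order for which the single-trace bound (14) is always within a factor $O(\log n)$ of $q_{\min}$.
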